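# Which Temporal Logic Tasks Have an RL-Friendly Form? A Dichotomy for Continuous State Spaces

Claude

*Autonomous unpublished manuscript*

## Abstract

Reinforcement learning (RL) for linear temporal logic (LTL) replaces the probability of satisfying a task by a reward surrogate, such as eventual discounting, and sends a parameter to a limit. In finite MDPs this works for every task. We determine the tasks for which it can work in continuous state spaces. With finitely many actions, one limit always recovers the optimal probability if and only if the task is a disjunction of a safety and a guarantee property. Two nested limits suffice for persistence properties. For every other ω-regular task, no number of limits suffices: the optimal value function is not Borel, already for a constrained linear system in dimension three. For a standard patrolling task, a planar linear system with five actions and three circular zones is enough. No learning algorithm is asymptotically optimal on these systems, even when given the exact model. The obstruction also occurs in integrators with Gaussian noise.

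## 1 Introduction

Many tasks are easier to state in LTL than through a scalar reward. A typical one asks an agent to move between two regions forever while avoiding a third. RL algorithms need rewards, so the usual approach translates the formula into an automaton and pays the agent for visiting accepting states.

In finite MDPs this approach is well understood. Finite-sample guarantees are impossible in general (Yang et al., 2022), but several surrogates become exact in a limit (Hahn et al., 2019; Bozkurt et al., 2020). Every LTL task can also be learned asymptotically (Le et al., 2024).

Voloshin, Verma and Yue (2023) applied a particularly simple surrogate, *eventual discounting*, in continuous environments. They bound its suboptimality by $2\log(1/\gamma)\sup_\pi O_\pi$, where $O_\pi$ is the expected number of accepting visits on a failing trajectory. This constant can be infinite, and they leave two questions open. Are compactness and continuity enough to make the method work? When it fails, is the failure unavoidable?

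**Our contributions.** We show that both answers depend on the position of the task in the hierarchy of Manna and Pnueli (1990).

| Task | Example | Optimal probability, over all finite-action MDPs |
|---|---|---|
| Simple obligation | $G\lnot b\lor Fy$ | A limit of eventual discounting values |
| Other persistence | $FGy$ | A double limit of surrogate values, but not always a single limit |
| Everything else | $GFy$ | Not always Borel, so no nesting of limits suffices |

Section 4 proves the first two rows and Section 5 proves the third. All the lower bounds in the table hold under compactness and continuity.

The third row is the main result. It covers every reward design, discretization, function approximator and learning algorithm built from Borel operations and limits. It needs only linear dynamics.

Section 6 adds noise. For a five-dimensional integrator with Gaussian noise, we give a task that can be satisfied with probability $0.99$, although no policy that runs on a computer achieves more than $0.01$.

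## 2 Preliminaries

### 2.1 Running Example

The Flatworld environment of Voloshin et al. is a planar integrator with three circular zones, and its discrete version has five actions. We use a variant with one unstable coordinate:

$$
s_{t+1}=\begin{pmatrix}7&0\\0&1\end{pmatrix}s_t+a_t,\qquad a_t\in\{(0,0),(-2,1),(-4,-1),(-6,0),(-6,1)\}. \tag{1}
$$

The yellow, blue and red zones $y,b,r$ are the discs of radius $3/196$ centred at $(1/98,0)$, $(5/98,0)$ and $(9/98,0)$, respectively. The task is the one they use:

$$
\varphi_{\rm patrol}=GF(y\land XFr)\land G\lnot b .
$$

### 2.2 Labelled MDPs

An MDP consists of states $\mathcal S$, actions $\mathcal A$, a Borel transition kernel $P$, and a Borel labelling $L:\mathcal S\to\Sigma$ with $\Sigma$ finite. Every MDP below is of at least one of two kinds.

- **Finite-action:** $\mathcal S$ is standard Borel and $\mathcal A$ is finite.
- **Compact:** $\mathcal S$ and $\mathcal A$ are compact metric spaces, $P$ is weakly continuous, and $L$ is locally constant.

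Local constancy excludes difficulties caused by states on the boundary of a zone. Policies are Borel, and may be randomized and history dependent. The probability of a Borel set of trajectories under a policy is a Borel function of the initial state (Bertsekas and Shreve, 1978, Ch. 7).

### 2.3 Classes of Specifications

A task $\varphi$ is an ω-regular set of words over $\Sigma$. Every LTL formula defines one. A trajectory satisfies $\varphi$ if $L(s_0)L(s_1)\cdots\in\varphi$.

**Definition 2.1.** A task is

- a *safety* property if every violation is determined by a finite prefix;
- a *guarantee* property if every satisfaction is determined by a finite prefix;
- a *simple obligation* if it is the union of a safety task and a guarantee task;
- a *persistence* property if it is recognized by a deterministic co-Büchi automaton, which accepts when its rejecting states are visited only finitely often.

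Simple obligations are persistence properties. We need two standard consequences of the structure theory of ω-automata (Landweber, 1969; Wagner, 1979).

**Lemma 2.2.**

(a) If $\varphi$ is not a persistence property, there are words $u,v,w$ with $|v|=|w|>0$ such that, for $z_i\in\{v,w\}$, the word $uz_1z_2\cdots$ lies in $\varphi$ exactly when $z_i=w$ infinitely often.

(b) If $\varphi$ is not a simple obligation, there are words $u_0,u_1,u_2$ and nonempty words $v_0,v_1,v_2$ such that, for all $i,j\ge0$,
$$
u_0v_0^\omega\notin\varphi,\qquad u_0v_0^iu_1v_1^\omega\in\varphi,\qquad u_0v_0^iu_1v_1^ju_2v_2^\omega\notin\varphi .
$$

*Proof.* Fix a deterministic Muller automaton for $\varphi$. A *loop* is the set of states on a closed walk.

(a) By Landweber's theorem, $\varphi$ is a persistence property unless some reachable rejecting loop is contained in an accepting loop. Let $u$ lead to a state of the smaller loop. From that state, let $v$ tour the smaller loop and $w$ the larger one. Pass to powers of equal length.

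(b) Call a state *won* if every word is accepted from it. Call it *live* if some word is accepted from it along a run with no won state. The words whose run meets a won state form a guarantee property $\varphi_G\subseteq\varphi$. The words whose run stays among live states form a safety property $\varphi_S$, and $\varphi\subseteq\varphi_S\cup\varphi_G$.

By assumption this inclusion is strict, so some rejected run stays among live states. It provides $u_0$ and a rejecting cycle $v_0$ at a live state. Liveness provides $u_1$ and an accepting cycle $v_1$ at a state that is not won. From that state, some word $u_2v_2^\omega$ is rejected. ∎

### 2.4 Analytic Sets

A subset of a Polish space is *analytic* if it is the projection of a Borel set. It is *complete analytic* if, in addition, every analytic subset of $\mathbb N^{\mathbb N}$ is its preimage under a continuous map. A complete analytic set is not Borel, and its complement is not analytic.

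View a set $M\subseteq\{0,1\}^*$ as a marking of the binary tree, and give the space of markings the product topology. Define
$$
\mathsf{Br}=\{M:\ \text{some }\beta\in\{0,1\}^\omega\text{ has infinitely many prefixes in }M\}.
$$
Let $M_e$ be the $e$-th computably enumerable marking, and let $E=\{e:M_e\in\mathsf{Br}\}$.

**Fact 2.3.** $\mathsf{Br}$ is complete analytic. The set $E$ is $\Sigma^1_1$-complete, and hence not arithmetical.

These are the classical results on trees over $\mathbb N$ with an infinite branch (Kechris, 1995, Thm. 27.1; Rogers, 1967, Ch. 16). They transfer to markings by coding $(k_1,\dots,k_j)$ as $0^{k_1}1\cdots0^{k_j}1$.

## 3 Problem Formulation

The quantity of interest is
$$
V^*(s)=\sup_\pi\mathbb P^\pi_s[\varphi].
$$
In a deterministic MDP, $V^*$ is the indicator of the *feasible set*: the states from which some action sequence satisfies $\varphi$. This set is analytic, being the projection of a Borel set of pairs (state, action sequence).

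**Definition 3.1 (Surrogate).** A surrogate lets the agent accompany each action with an auxiliary move from a finite set. At time $t$ it pays a bounded Borel function $r_t$ of the history, with any discounting absorbed into $r_t$. We require that either all $r_t\ge0$, or $\sum_t\sup|r_t|<\infty$. Its value is
$$
U(s)=\sup_\pi\mathbb E^\pi_s\sum_t r_t .
$$
It is *continuous* if every $r_t$ is continuous.

In a compact MDP, any surrogate that sees only labels and auxiliary moves is continuous.

Eventual discounting is such a surrogate. Its auxiliary moves are the jumps of a limit-deterministic Büchi automaton. After normalization, the $j$-th accepting visit pays $(1-\gamma)\gamma^{j-1}$. If $N$ is the total number of accepting visits, its value is
$$
U_\gamma(s)=\sup_\pi\mathbb E^\pi_s[1-\gamma^N].
$$
The definition also covers the schemes of Hahn et al. (2019) and Bozkurt et al. (2020), and all discounted reward machines.

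**Lemma 3.2.** In a finite-action MDP, every surrogate value is Borel. In a compact MDP, the value of every continuous surrogate is lower semicontinuous.

*Proof.* Backward induction over histories shows that the finite-horizon optimal values are Borel in the first case and continuous in the second. For nonnegative rewards they increase to $U$. For summable rewards they converge to $U$ uniformly. ∎

**Definition 3.3 (Learner).** A learner produces policies $\pi_1,\pi_2,\dots$ whose action probabilities are jointly Borel in the history, a random seed and the problem instance. The instance is the initial state or a parameter of the dynamics.

A learner therefore knows the exact model and has no computational limit. Sample-based algorithms are a special case, because their samples can be generated from the seed.

## 4 Persistence Tasks: One Limit or Two

### 4.1 Analysis of Deadlines

We begin with a classical argument from negative dynamic programming (Strauch, 1966).

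**Lemma 4.1.** Consider an MDP with states $z_t$, a Borel set $D$ with hitting time $\tau$, and a Borel function $\rho:D\to[0,1]$. Assume that the MDP is finite-action, or that it is compact with $D$ clopen and $\rho=0$. Put
$$
R_k=\begin{cases}\rho(z_\tau),&\tau<k,\\ 1,&\text{otherwise,}\end{cases}\qquad R=\lim_kR_k .
$$
Then the functions $f_k=\sup_\pi\mathbb E^\pi R_k$ are Borel and decrease to $f=\sup_\pi\mathbb E^\pi R$. One Borel stationary policy attains $f$ from every state.

*Proof.* We have $f_0=1$. Moreover $f_{k+1}=\rho$ on $D$, and $f_{k+1}(z)=\max_aPf_k(z,a)$ off $D$. Define $f$ as the decreasing limit.

The functions $Pf_k(z,\cdot)$ are continuous and decreasing on a compact set, so their maxima converge to the maximum of their limit. Hence $f=\max_aPf$ off $D$. A Borel maximizer exists. This is immediate for finitely many actions. In the compact case it follows from upper semicontinuity of $Pf$ (Bertsekas and Shreve, 1978, Prop. 7.33).

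Under this maximizer, $f(z_{k\wedge\tau})$ is a martingale bounded above by $R_k$. Thus $f\le\mathbb ER_k$ for all $k$, and so $f\le\mathbb ER$. Conversely, every policy has $\mathbb ER\le\mathbb ER_k\le f_k$. ∎

Fix a deterministic co-Büchi automaton for a persistence task. Let $\tau_n$ be the first time $t\ge n$ at which it is in a rejecting state. Paying $(1-\gamma)\gamma^t$ at each time $t<\tau_n$ defines a surrogate with value
$$
U_{n,\gamma}(s)=\sup_\pi\mathbb E_s^\pi[1-\gamma^{\tau_n}].
$$
The parameter $n$ is a deadline by which the agent must have settled.

**Theorem 4.2 (Two limits).** Let $\varphi$ be a persistence property. In every finite-action or compact MDP,
$$
V^*=\lim_{n\to\infty}\lim_{\gamma\to1}U_{n,\gamma}.
$$
In particular $V^*$ is Borel. For each $\varepsilon>0$, one Borel policy is $\varepsilon$-optimal from every state.

*Proof.* Form the product of the MDP, the automaton and a clock that stops at $n$. Apply Lemma 4.1 with $\tau=\tau_n$ and $\rho=0$. It shows that $f^{(n)}(s)=\sup_\pi\mathbb P_s^\pi[\tau_n=\infty]$ is Borel and attained by a Borel policy. For every $k$,
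$$
\mathbf 1\{\tau_n=\infty\}\le1-\gamma^{\tau_n}\le1-\gamma^k+\mathbf 1\{\tau_n\ge k\}.
$$
Take suprema over policies, let $\gamma\to1$, and then let $k\to\infty$. This gives $\lim_\gamma U_{n,\gamma}=f^{(n)}$.

The events $\{\tau_n=\infty\}$ increase to the event that $\varphi$ holds, so $f^{(n)}\uparrow V^*$. For the policy, choose the least $n$ with $f^{(n)}(s_0)\ge V^*(s_0)-\varepsilon$, and play optimally for that deadline. ∎

### 4.2 Analysis of Eventual Discounting

**Theorem 4.3 (One limit).** The following are equivalent.

1. $\varphi$ is a simple obligation.
2. For some deterministic Büchi automaton recognizing $\varphi$, we have $U_\gamma\to V^*$ pointwise as $\gamma\to1$ in every finite-action MDP.
3. In every compact finite-action MDP, $V^*$ is the pointwise limit of the values of some sequence of continuous surrogates. The sequence may depend on the MDP.

*Proof.* (1 ⇒ 2). Write $\varphi=\varphi_S\cup\varphi_G$, and run finite monitors for both parts. Declare a state accepting if $\varphi_S$ has not yet been violated or $\varphi_G$ has already been fulfilled. This automaton recognizes $\varphi$, so $U_\gamma\ge V^*$.

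In the product MDP, let $D$ be the set where $\varphi_S$ has been violated. Let $\rho(z)$ be the optimal probability of fulfilling $\varphi_G$ from $z$. It is the increasing limit of finite-horizon values. It is therefore Borel, and choosing the horizon according to $z$ gives a Borel $\varepsilon$-optimal policy.

Apply Lemma 4.1. Following its policy until $\tau$ and then pursuing $\varphi_G$ shows that $f\le V^*$. On a failing trajectory $N=\tau$, so on every trajectory
$$
1-\gamma^N\le1-\gamma^k+\mathbf 1\{\tau\ge k\text{ or }\varphi_G\text{ holds}\}.
$$
The indicator has expectation at most $\mathbb ER_k\le f_k$. Hence $\limsup_\gamma U_\gamma\le\inf_kf_k=f\le V^*$.

(2 ⇒ 3) is immediate.

(3 ⇒ 1). Suppose $\varphi$ is not a simple obligation, and take the words of Lemma 2.2(b). Build an MDP whose state is a tape $\xi\in\{0,1\}^\omega$ together with the state of a finite controller. Each step consumes one bit of the tape. The controller emits labels as follows.

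- It spells $u_0$ and then repeats $v_0$. After each copy, the agent may commit.
- After commitment it spells $u_1$ and then repeats $v_1$.
- If a $1$ has been read since commitment, it spells $u_2v_2^\omega$ after the current copy of $v_1$.

This MDP is compact and deterministic, with two actions. From the initial controller state, the task is feasible exactly when $\xi$ contains finitely many ones. These tapes form a countable dense set, which is not a $G_\delta$ by Baire's theorem.

Now suppose the values $U^{(j)}$ of continuous surrogates converge to $V^*$. Then
$$
\{V^*=1\}=\bigcap_k\bigcup_{j\ge k}\{U^{(j)}>1/2\}.
$$
This set is a $G_\delta$ by Lemma 3.2, a contradiction. ∎

## 5 All Other Tasks: No RL-Friendly Form

**Intuition.** An unstable coordinate exposes the digits of its initial value one at a time. To keep that coordinate bounded, the agent must cancel each digit, which restricts its choice of action. The initial state therefore acts as an infinite program. We use this program to lead the agent through a binary tree marked by an arbitrary set $M$.

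### 5.1 Analysis of the Running Example

**Theorem 5.1.** The feasible set of $\varphi_{\rm patrol}$ in system (1) is complete analytic. In particular $V^*$ is not Borel.

*Proof.* Write $s=(x,c)$. By Fact 2.3, it suffices to construct a continuous map $M\mapsto x_M$ such that $(x_M,0)$ is feasible exactly when $M\in\mathsf{Br}$.

*Digits as instructions.* Let $x=\sum_{i\ge1}d_i7^{-i}\in[0,1]$ with $d_i\in\{0,2,4,6\}$. An action with first component $-d_1$ shifts this expansion by one place. Any other action sends $x$ into $(-\infty,-1]\cup[2,\infty)$. That region is invariant under all actions and meets no zone, so the task fails.

We may therefore assume that the agent always cancels the leading digit. The digits then act on $c$ as follows.

| Digit | 0 | 2 | 4 | 6 |
|---|---|---|---|---|
| Change in $c$ | $0$ | $+1$ | $-1$ | $0$ or $+1$, as the agent chooses |

For integer $c$, the state is yellow, blue or red exactly when $c=0$ and the two leading digits are $00$, $02$ or $04$, respectively.

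*Subroutines.* For $j\ge0$ define the following digit strings, where exponents denote repetition:
$$
\mathrm{Block}(j)=4^j\,0\,2\,4\,2^j,\qquad \mathrm{Mark}(j)=4^j\,0\,0\,4\,2\,2^j .
$$
Both restore $c$ to its starting value. If that value is $j$, then $\mathrm{Block}(j)$ visits blue, and $\mathrm{Mark}(j)$ visits yellow and then red. Otherwise neither visits a zone.

A *round with allowed set $A$* is the digit $6$, followed by $\mathrm{Block}(j)$ for every $j\in\{0,\dots,t\}\setminus A$. Here $t$ is the number of sixes so far. During a round, an agent that avoids blue moves from $c$ to $c$ or $c+1$, and must land in $A$.

*The tree.* We write the program level by level, maintaining the following invariant. At the start of level $n$, the histories that avoid blue correspond bijectively to the words $\nu\in\{0,1\}^n$. They end at positions $c_\nu$ that are pairwise at least $2$ apart. Initially there is one history, at position $0$. Level $n$ has three parts.

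1. Execute $\mathrm{Mark}(c_\nu)$ for each $\nu\in M$ of length $n$.
2. Widen every gap to at least $4$. To widen one gap by $1$, use a round whose allowed set keeps the positions below the gap and raises those above it by $1$. The sets $\{c_\nu,c_\nu+1\}$ are disjoint, so each history has exactly one allowed move. Update the $c_\nu$ accordingly.
3. Use a round with allowed set $\bigcup_\nu\{c_\nu,c_\nu+1\}$, and then one with allowed set $\bigcup_\nu\{c_\nu,c_\nu+2\}$. The first move is free and the second is forced. Put $c_{\nu0}=c_\nu$ and $c_{\nu1}=c_\nu+2$.

This preserves the invariant. Let $x_M$ be the number with the resulting digits. The digits through level $n$ depend only on the words of $M$ of length at most $n$, so $M\mapsto x_M$ is continuous.

The trajectories that cancel every digit and avoid blue correspond to the branches $\beta\in\{0,1\}^\omega$. Such a trajectory visits yellow and then red once for each prefix of $\beta$ in $M$, and visits no zone at other times. Hence the task is feasible exactly when $M\in\mathsf{Br}$. ∎

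Every trajectory from these initial states stays at distance at least $1/196$ from the boundaries of the zones.

### 5.2 Analysis of General Tasks

A general task may offer no analogue of the blue zone. We instead separate the branches with a double integrator, whose position records when each choice was made.

**Theorem 5.2 (Dichotomy).** For an ω-regular task $\varphi$, the following are equivalent.

1. $\varphi$ is a persistence property.
2. $V^*$ is Borel in every finite-action or compact MDP.
3. In every such MDP and for every $\varepsilon>0$, some Borel policy is $\varepsilon$-optimal from all states.

If these conditions fail, the feasible set is complete analytic for a linear system
$$
x'=Kx-d,\qquad p'=p+q,\qquad q'=q+\alpha \tag{2}
$$
with finitely many actions $(d,\alpha)$, the state constraint $0\le x\le1$, and zones that are finite unions of boxes. It is also complete analytic for a compact deterministic MDP with two actions.

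*Proof.* Theorem 4.2 gives 1 ⇒ 3. Condition 3 makes $V^*$ a limit of Borel functions, so 3 ⇒ 2. It remains to prove the last two assertions, which give 2 ⇒ 1. Suppose $\varphi$ is not a persistence property, and take $u,v,w$ from Lemma 2.2(a).

*The system.* An *instruction* is a triple
$$
(\mu,\sigma,\sigma')\in\{-1,0,1,\ast\}\times\Sigma\times\Sigma .
$$
We call $\mu$ its *move*. Number the instructions by the even digits $0,2,\dots,K-1$. The actions are the pairs $(d,\alpha)$ in which $\alpha$ is the move of $d$. When that move is $\ast$, both $\alpha=0$ and $\alpha=1$ are allowed.

Let $\mathcal C\subseteq[0,1]$ consist of the numbers with only even digits in base $K$. From $\mathcal C\times\mathbb Z^2$, the state constraint forces $d$ to be the leading digit of $x$, and the system remains in $\mathcal C\times\mathbb Z^2$.

If the leading instruction is $(\mu,\sigma,\sigma')$, label the state $\sigma$ when $(p,q)=(0,0)$, and $\sigma'$ otherwise. Finitely many boxes, some of them unbounded, realize this labelling.

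*The program.* Given $M$, we choose the instructions so that their letters $\sigma'$ spell $uv^\omega$. We set $\sigma=\sigma'$ unless stated otherwise.

After $n$ moves $\ast$, the agent's choices $\nu\in\{0,1\}^n$ determine a point $(p,q)_\nu$. We keep these $2^n$ points distinct. Any other move applies the same bijection to all of them, so it preserves distinctness.

At level $n$, do the following for each $\nu\in\{0,1\}^n$ in turn.

1. Steer $(p,q)_\nu$ to the origin. To do so, first brake until $q=0$. The move pairs $(1,-1)$ and $(-1,1)$ then change $p$ by $1$ and $-1$.
2. Use move $0$ until a copy of $v$ begins.
3. Use move $0$ throughout that copy. If $\nu\in M$, let the letters $\sigma$ spell $w$ during it.

In step 3, history $\nu$ stays at the origin and no other history visits it. So only history $\nu$ can read $w$.

To finish the level, use move $0$ until no two points differ by $\pm(1,-1)$. This eventually happens, because $|\Delta p|\to\infty$ whenever $\Delta q=\pm1$. Then issue the move $\ast$. Successors of two different points can coincide only if those points differ by $\pm(1,-1)$, so the $2^{n+1}$ new points are distinct.

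The resulting initial state $(x_M,0,0)$ depends continuously on $M$. A choice sequence $\beta$ produces a word $uz_1z_2\cdots$ with $z_i\in\{v,w\}$, containing one block $w$ for each prefix of $\beta$ in $M$. The task is therefore feasible exactly when $M\in\mathsf{Br}$.

*Compactness.* Rename the available actions $0$ and $1$, with the same effect unless the move is $\ast$. Add one point at infinity to $\mathbb Z^2$, and use the label $\sigma'$ there. Bijections of $\mathbb Z^2$ extend continuously, and the labelling remains locally constant. This gives the required compact MDP. ∎

**Corollary 5.3.** In the systems of Theorems 5.1 and 5.2, the following hold.

(a) No Borel function $f$ satisfies $|f-V^*|<1/2$ everywhere. This includes every function obtained from surrogate values, policy values, grid approximations or neural networks by countably many arithmetic operations and limits.

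(b) For every learner there is a state $s$ with $V^*(s)=1$ from which, almost surely, all of its policies satisfy $\varphi$ with probability $0$.

(c) No sound and complete proof rule for infeasibility has certificates in a Polish space and a Borel validity condition.

*Proof.* (a) Otherwise the feasible set would be the Borel set $\{f>1/2\}$.

(b) Let $J_k(s)$ be the satisfaction probability of $\pi_k$, averaged over the seed. The set $\bigcup_k\{J_k>0\}$ is Borel and is contained in the feasible set. The inclusion must be strict.

(c) Otherwise the infeasible set would be analytic. ∎

### 5.3 Interpretation

**The bad news.** The patrolling tasks that Voloshin et al. use in Minecraft, Flatworld and Carlo all contain the pattern of Lemma 2.2(a). Corollary 5.3 therefore applies to each of these formulas. This confirms their speculation that failure is unavoidable without substantial assumptions on the environment. Compactness, continuity and linearity do not suffice.

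Convergence of values also says little about the maximizing policies, even for $G\lnot b$. Take states $\mathrm{stage}(k)$ and $\mathrm{timer}(k)$ for $k\in\mathbb N\cup\{\infty\}$. Timers count down to the absorbing blue state $\mathrm{timer}(0)$. At $\mathrm{stage}(k)$ there are two actions.

- *Pay* leads to blue with probability $\delta2^{-k}$, and to $\mathrm{stage}(k+1)$ otherwise.
- *Defer* leads to $\mathrm{timer}(k^2)$.

This MDP is compact. Always paying from $\mathrm{stage}(1)$ succeeds with probability at least $1-\delta$.

Under eventual discounting with the usual safety automaton, paying at stage $k$ loses at least $\gamma\delta2^{-k}$, while deferring loses $\gamma^{k^2+1}$. So for every $\gamma<1$, deferring is strictly better at all large stages. Every maximizer therefore succeeds with probability $0$.

**The good news.** Their other two tasks, $FGy$ and $F(\text{food})\land G\lnot\text{ghost}$, are persistence properties. Both contain the pattern of Lemma 2.2(b), so no single limit works in all environments. Theorem 4.2 repairs the value: fix a deadline, send $\gamma$ to $1$, and only then relax the deadline. No bound on $O_\pi$ is needed.

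## 6 Gaussian Noise

The examples above read a program from the exact initial state, so a small disturbance would destroy them. We now show that the obstruction also occurs with noise in every coordinate. Consider
$$
s_{t+1}=s_t+g(a_t)+\xi_t,\qquad s_t\in\mathbb R^5, \tag{3}
$$
with finitely many actions and independent standard Gaussian vectors $\xi_t$. The MDP state also records the last action. The atomic propositions report that action and which coordinates of $s_t$ are positive. All norms in this section are maximum norms.

A *register program* has a finite control and three real registers $c\in\mathbb R^3$. Each instruction does one of three things:

- it adds a fixed vector $\alpha$ with $\|\alpha\|\le2$;
- it branches on the sign of a register;
- it branches nondeterministically.

Some instructions are accepting. A run is *recurrent* if it executes accepting instructions infinitely often. The program is *robust from $c^0$* if, in every run from $c^0$, every tested register has absolute value at least $1/2$.

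**Lemma 6.1.** For every register program there are a system (3) and an LTL formula with the following property. Suppose the program is robust from $c^0$. Put $B=1+\|c^0\|$, and suppose
$$
W\ge C_0B^3,\qquad \|s_0-W(c^0,1,0)\|\le1,
$$
where $C_0$ is an absolute constant. Then $V^*(s_0)\ge0.99$ if there is a recurrent run from $c^0$, and $V^*(s_0)\le0.01$ otherwise. The drifts $g(a)$ are affine in the program's vectors $\alpha$, and the formula does not depend on those vectors.

*Proof.* *Construction.* Write $s=(x,\ell,z)$ with $x\in\mathbb R^3$. We represent the registers by $x/\ell$ and use $z$ as scratch space. Let $\mathbf e_i$ be the unit vector of coordinate $i$.

For a vector $h$ with $h_i=0$ and $\|h\|\le2$, define $\mathrm{Pour}(i,h)$ as follows. If $s_i>0$, repeat the drift $h-\mathbf e_i$ until $s_i\le0$. Otherwise, repeat $\mathbf e_i-h$ until $s_i>0$. Its ideal effect is the linear map
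$$
s\mapsto s+s_i(h-\mathbf e_i),
$$
which has norm at most $3$.

Each instruction is simulated by a *stage*. At the start of the stage, a sign test is resolved using the signs of $x$, and a nondeterministic branch is resolved by the agent. For these instructions put $\alpha=0$. The stage then performs ten pours:

- $\mathrm{Pour}(\ell,(\alpha,0,1))$ and $\mathrm{Pour}(z,\mathbf e_\ell)$;
- for each $i\in\{x_1,x_2,x_3,\ell\}$, $\mathrm{Pour}(i,2\mathbf e_z)$ and $\mathrm{Pour}(z,\mathbf e_i)$.

Ideally it maps $(x,\ell,0)$ to $2(x+\alpha\ell,\ell,0)$. It executes the instruction and doubles the scale.

An action names the current instruction, its chosen successor, the index of the pour and its direction. A dummy last action marks the initial state. The permitted next actions depend only on the last action and the current signs. So there is an LTL formula stating that every action is permitted and that accepting instructions occur infinitely often.

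*Noise.* Put
$$
W_j=2^jW,\qquad D_j=W_j^{2/3},\qquad H_j=\lceil C_1B(j+1)W_j\rceil,
$$
where the absolute constant $C_1$ is chosen below. Call a pour in stage $j$ *quiet* if, over the $H_j$ steps after it starts, all partial sums of the noise have norm at most $D_j$.

Pours start at stopping times. By the Gaussian maximal inequality, under any policy each pour fails to be quiet with probability at most $10\exp(-D_j^2/(2H_j))$. Moreover,
$$
\frac{D_j^2}{H_j}\ge\frac{C_0^{1/3}\,2^{j/3}}{2C_1(j+1)} .
$$
For $C_0$ large in terms of $C_1$, all pours are therefore quiet with probability at least $0.99$.

*Accuracy.* Suppose all actions are permitted and all pours are quiet. We show by induction that, at the start of stage $j$, the instructions executed so far form a run with registers $c^j$, and that
$$
\Delta_j:=\frac{\|x-c^j\ell\|+|\ell-W_j|}{W_j}\le\frac1{10},\qquad |z|\le5D_j. \tag{4}
$$
Initially $\Delta_0\le(B+1)/W\le2/C_0$. All implied constants below are absolute.

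Assume (4). If $|c^j_i|\ge1/2$, then $x_i$ has the sign of $c_i^j$, so any test is resolved correctly. Since $1+\|c^j\|\le2B(j+1)$, we also have $\|s\|=O(B(j+1)W_j)$.

Consider a quiet pour that starts with $|s_i|+D_j+1\le H_j$. Its duration differs from $|s_i|$ by at most $D_j+1$. It therefore ends within $2(D_j+1)+D_j\le5D_j$ of its ideal result. In particular the new norm is at most $3\|s\|+5D_j$. So an absolute constant $C_1$ makes the starting condition hold for all ten pours.

The stage thus ends with $|z|\le5D_j$, and with the first four coordinates within $O(D_j)$ of $2(x+\alpha\ell,\ell)$. Since $c^{j+1}=c^j+\alpha$,
$$
\Delta_{j+1}\le\Delta_j+O\big(B(j+1)W_j^{-1/3}\big)\le\Delta_j+O\big(C_0^{-1/3}(j+1)2^{-j/3}\big).
$$
The increments are summable, so a large $C_0$ completes the induction.

If a recurrent run exists, following its choices succeeds whenever all pours are quiet. If none exists, every policy fails whenever all pours are quiet. ∎

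Call a policy *implementable* if a Turing machine produces its actions from random bits and the binary expansions of the observed states.

**Theorem 6.2.** There are a system (3), with drifts affine in one parameter $\theta\in[-2,2]$, and one LTL formula with the following properties.

(a) For a fixed initial state, no Borel function $f$ satisfies $|f(\theta)-V^*_\theta|<0.49$ for all $\theta$. For every learner there is a $\theta$ with $V^*_\theta\ge0.99$ at which each of its policies has expected satisfaction probability at most $0.01$.

(b) For $\theta=0$, there is a computable sequence of integer states $s^{(e)}$ such that, within distance $1$ of $s^{(e)}$,
$$
V^*\ge0.99\ \text{ if }e\in E,\qquad V^*\le0.01\ \text{ if }e\notin E .
$$
No algorithm approximates these values with error below $0.49$, even through finitely many nested limits. For some $e\in E$, no implementable policy from $s^{(e)}$ achieves more than $0.01$.

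*Proof.* Consider a nondeterministic Turing machine that keeps a word $\nu$, initially empty, and repeats three steps.

1. Append one or more letters to $\nu$.
2. Wait until $\nu\in M$ is confirmed, forever if necessary.
3. Pass through an accepting state.

It has a recurrent run exactly when $M\in\mathsf{Br}$. Its input is either an index $e$, meaning $M=M_e$, or a special symbol, meaning that $M$ is read from $\theta$.

Two counters simulate this machine step by step, with its state held in their finite control (Minsky, 1967). We store a counter value $n$ as $n-1/2$, which makes zero tests robust.

To read $M$ from $\theta$, enumerate the binary words as $\nu_0,\nu_1,\dots$. Let $\epsilon_i=1$ if $\nu_i\in M$ and $\epsilon_i=-1$ otherwise, and put
$$
\theta_M=\sum_{i\ge0}\epsilon_i4^{-i}.
$$
Suppose the machine knows $\epsilon_0,\dots,\epsilon_{k-1}$. By repeatedly adding $\pm\theta$ and $\pm1$, it brings the third register to
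$$
4^k\theta_M-\sum_{i<k}\epsilon_i4^{k-i}.
$$
This number is within $1/3$ of $\epsilon_k$, so a robust test reveals $\epsilon_k$. Apply Lemma 6.1 to the resulting program.

(a) The map $M\mapsto\theta_M$ is continuous. We have $V^*_{\theta_M}\ge0.99$ for $M\in\mathsf{Br}$, and $V^*_{\theta_M}\le0.01$ otherwise. A function $f$ as in the statement would make $\mathsf{Br}=\{M:f(\theta_M)>1/2\}$ Borel.

For a learner with expected satisfaction probabilities $J_k$, the set $\{M:\sup_kJ_k(\theta_M)>0.01\}$ is a Borel subset of $\mathsf{Br}$. It is therefore a proper subset.

(b) Take $s^{(e)}=W(c^0,1,0)$, where $c^0$ encodes $e$ and $W$ is a sufficiently large even integer. The value bounds follow from Lemma 6.1. An approximation through finitely many computable limits would make $E$ arithmetical, contradicting Fact 2.3.

For the last claim, let $p_k(i,e)$ be the probability that machine $i$, started at $s^{(e)}$, produces a finite sequence of permitted actions of which at least $k$ are accepting. After time $0$, coordinates are almost surely not dyadic rationals. Up to a null set, the event is then an effectively enumerable union of rational boxes in the noise and the random bits. Hence $p_k(i,e)$ is computable from below, uniformly in $k$, $i$ and $e$.

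The machine succeeds with probability $\inf_kp_k(i,e)$. The set
$$
\{e:\exists i\ \inf_kp_k(i,e)>0.01\}
$$
is therefore arithmetical. It is contained in $E$, so it omits some element of $E$. ∎

**Remark 6.3.** Theorem 6.2 extends to any task that is not a persistence property, provided actions may be restricted by state. Make only the permitted actions available, and take $u,v,w$ from Lemma 2.2(a). Let a finite controller spell $u$ and then blocks $v$ or $w$, choosing $w$ exactly when an accepting action occurred during the preceding block.

## 7 Related Work

**Surrogates for LTL.** Hahn et al. (2019; 2020), Bozkurt et al. (2020) and Voloshin et al. (2023) give surrogates that become exact in finite MDPs. Kazemi and Soudjani (2020) treat continuous states under an assumption like $\sup_\pi O_\pi<\infty$, and show that the linear rate can fail without it. Theorems 4.3 and 5.2 concern convergence at any rate, for all surrogates at once.

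**Limits of learning.** Yang et al. (2022) show that only finitary tasks are PAC learnable. Alur et al. (2022) rule out optimality-preserving reductions to discounted rewards. Both results leave asymptotic learning open. It was later achieved in finite MDPs by Le et al. (2024), and for reachability by Palasamudram et al. (2026). Corollary 5.3 and Theorem 6.2 show that the guarantee for full LTL does not extend to linear systems.

**Continuous-state verification.** Tkachev et al. (2017) develop dynamic programming for ω-regular tasks on Borel spaces and identify repeated reachability as the difficult case. Majumdar et al. (2020) bound winning regions through abstractions. Gracia and Lahijanian (2026) obtain asymptotically optimal abstractions for finite-trace LTL. Our results show that no Borel refinement scheme has such a guarantee for full LTL on all linear systems.

**Theory.** Blackwell (1965) found non-Borel values in problems with a continuum of actions and Borel rewards. Dubins et al. (1989) characterize optimal limsup payoffs through a transfinite iteration. The $\Sigma^1_1$-hardness of recurrence for nondeterministic machines is classical (Harel, 1986; Alur and Henzinger, 1994).

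The closest precedent for Theorem 5.1 is Finkel's (2003) construction of non-Borel context-free ω-languages. Storing a tape in the digits of a state goes back to Moore (1990) and Koiran et al. (1994), who use piecewise affine maps. Counting nested limits follows the solvability complexity index of Hansen (2011). What is new here is the exact classification of tasks, its realization by low-dimensional linear dynamics, and the extension to Gaussian noise.

## 8 Discussion

Persistence is the exact boundary for reducing LTL to limits of reward maximization in general state spaces. For any task beyond it, a convergence theorem must restrict the environment or the policies it competes with.

The results have three limitations. First, non-Borelness is a worst-case statement: under any one initial distribution, the value functions of Section 5 agree almost everywhere with Borel functions. Theorem 6.2(b) does hold on open sets of initial states, but it restricts only computable methods. Second, the noisy construction uses an unbounded state space, and we make no claim about compact systems with nondegenerate noise. Third, Theorem 4.3 assumes finitely many actions, whereas the main dichotomy also covers compact action spaces.
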